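\documentclass[onecolumn]{article}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ha}{\mathcal{H}}
\newcommand{\EW}{\E_{\mathrm{WABC}}}
\newcommand{\pacc}{p_{\mathrm{accept}}}
\newcommand{\Cp}[1]{C^{#1}_{\mathrm{pol}}}
\newcommand{\Aff}{\mathrm{Aff}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dv}{div}

\title{Approximate Bayesian Computation of B\'ezier Simplices:\\ Bias to All Orders without a Likelihood}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Approximate Bayesian computation with the Wasserstein distance (WABC) was used by Tanaka, Sannai, Kobayashi and Hamada to fit B\'ezier simplices to Pareto fronts.
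Their main theorem gives a bias $C\delta^2+O(\delta^3)$ at threshold $\delta$ when the likelihood is three times continuously differentiable.
However, the B\'ezier simplex model has no likelihood density, so that theorem does not cover it.
In this paper, we prove the $\delta^2$ law for every smooth semialgebraic simulator, including B\'ezier simplices of any degree and dimension, with no assumption of a density or of full rank.
For almost every data set generated by the model, the bias of a smooth test function has a complete expansion in powers of $\delta^2$.
Under small noise the expansion persists in powers of $\delta^2-\delta_*^2$, where $\delta_*^2$ is the least-squares loss.
We also prove the $\delta^2$ law for all $p$-Wasserstein distances.
For B\'ezier simplices we find the exact exponent of the acceptance probability, give the limiting posterior in closed form above an explicit sample size, and show that our remainder is sharp.
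\end{abstract}

\section{Introduction}
A multi-objective optimization problem asks for the best trade-offs among $M$ conflicting objective functions.
The objective values that cannot be improved in one coordinate without a loss in another form the \emph{Pareto front}, which is typically a hypersurface in $\R^M$.
Numerical solvers return finitely many points near this hypersurface, and its shape has to be inferred from them.

For \emph{simplicial} problems the front is a curved simplex, and \citet{Kobayashi2019} proposed to fit a B\'ezier simplex to it by least squares.
To cope with noise, \citet{Tanaka2021} made the B\'ezier simplex a generative model and inferred its control points by approximate Bayesian computation with the Wasserstein distance (WABC).
Building on \citet{Barber2015}, they showed that the bias of WABC at threshold $\delta$ is $C\delta^2+O(\delta^3)$, and that the acceptance probability for $n$ data points has order $\delta^{nM}$.

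The weak point of this theory is that it requires a smooth likelihood.
A B\'ezier simplex puts all its mass on a hypersurface with boundary, and this hypersurface moves with the parameter.
There is no density to differentiate, and Bayes' formula does not define the posterior.
Moreover, a large noisy sample lies on no B\'ezier simplex of the given degree, so $\delta$ cannot even be sent to zero.

In this paper, we prove a convergence theorem that covers this situation. Our contributions are the following:
\begin{itemize}
\item In Section~\ref{sec:bias}, we expand the bias to all orders for every smooth semialgebraic simulator, for exact and for slightly noisy data (Theorem~\ref{th:bias}). For exact data we also obtain the $\delta^2$ law for all $p$-Wasserstein distances, an extension that \citet{Tanaka2021} suggested without proof.
\item In Section~\ref{sec:bezier}, we show that the acceptance exponent of the B\'ezier simplex model is $n(M-1)+\min(n,\kappa)$ for an explicit $\kappa$ (Theorem~\ref{th:accept}). We compute the limiting posterior for $n>\kappa$ (Theorem~\ref{th:post}), and prove that the bias estimate is sharp (Theorem~\ref{th:sharp}).
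\item In Section~\ref{sec:examples}, we give examples showing that the restrictions on the data, the simulator and the noise cannot be dropped.
\end{itemize}

\section{B\'ezier Simplex Models}
This section fixes the notation and recalls what is known about the small-threshold limit.

\subsection{B\'ezier simplex}
Let $M\ge2$, $D\ge1$, and $\Delta=\{t\in[0,1]^M:\sum_jt_j=1\}$.
The B\'ezier simplex of degree $D$ with control points $\theta=\{\mathbf p_d\}$, $\mathbf p_d\in\R^M$, is
\[
 b_\theta(t)=\sum_{d_1+\dots+d_M=D}\binom{D}{d}\,t_1^{d_1}\cdots t_M^{d_M}\,\mathbf p_d .
\]
We put
\[
 m=M-1,\qquad K=\binom{D+m}{m},\qquad \kappa=M(K-m).
\]
There are $K$ control points, so $\theta\in\Theta=\R^{MK}$.
We identify the hyperplane containing $\Delta$ with $\R^m$.
Then $\Theta$ is the space of all polynomial maps $b:\R^m\to\R^M$ of degree at most $D$, and we use $b$ and $\theta$ interchangeably.
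The group $\Aff$ of invertible affine maps of $\R^m$ has dimension $mM$ and acts on $\Theta$ by $b\mapsto b\circ A$.
We write $\det A$ for the determinant of the linear part of $A$, and $dA$ for Lebesgue measure on its coefficients.

\subsection{Regression Model}
Write the data as $x=(x_1,\dots,x_n)\in\R^{nM}$, and let $|\cdot|$ be the Euclidean norm.
The all-at-once fitting of \citet{Kobayashi2019} seeks a minimizer of
\begin{equation}\label{eq:ols}
 \frac1n\sum_{i=1}^n|x_i-b(t_i)|^2,\qquad (b,t_1,\dots,t_n)\in\Theta\times\Delta^n .
\end{equation}

\subsection{Bayesian Model}
In the B\'ezier simplex model, $\theta$ has a nondegenerate Gaussian prior density $\pi$, and $y_i=b_\theta(t_i)$ with $t_1,\dots,t_n$ independent and uniform on $\Delta$.

\paragraph{Wasserstein ABC.}
For $1\le p<\infty$ put $\|u\|_p=(\frac1n\sum_i|u_i|^p)^{1/p}$, and put $\|u\|_\infty=\max_i|u_i|$.
The $p$-Wasserstein distance between two samples is $d_p(x,y)=\min_{\sigma\in S_n}\|y-x_\sigma\|_p$, where $x_\sigma=(x_{\sigma(1)},\dots,x_{\sigma(n)})$.
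WABC draws $\theta$ from the prior, simulates $y=(y_1,\dots,y_n)$, and keeps $\theta$ if $d_p(x,y)\le\delta$. Thus
\[
 \pacc=\Pr[d_p(x,y)\le\delta],\qquad \EW[h]=\E[h(\theta)\mid d_p(x,y)\le\delta].
\]
The result we improve is the following. Here $|B^r_\rho|$ is the volume of a ball of radius $\rho$ in $\R^r$.

\begin{theorem}[{\citealp[Theorems 3 and 4]{Tanaka2021}}]\label{th:old}
Let $p=2$. Suppose that the model has a likelihood of class $C^3$ in the data, and let $f$ be the marginal density of the data. If $h$ has a finite posterior mean, then
\[
 \EW[h]=\E_{\mathrm{posterior}}[h]+C_h(x)\delta^2+O(\delta^3),\qquad
 \pacc=n!\,f(x)\,|B^{nM}_{\sqrt n\delta}|\,(1+o(1)).
\]
\end{theorem}

Its proof also uses that the $x_i$ are distinct and that the Taylor remainder can be integrated over $\theta$.

\paragraph{Related work.}
\citet{Barber2015} proved the $\delta^2$ law for summary statistics with smooth densities, and \citet{Bernton2019} proved convergence of WABC as $\delta\to0$ for models with densities.
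For differentiable simulators, the limiting posterior is described by the co-area formula \citep{Diaconis2013,Graham2017}.
\citet{Liu2022} proved weak convergence of ABC to it, assuming that the simulator is a submersion and that the ABC posteriors are tight; see \citet{Xu2026} for a Gaussian-kernel version.
These limit theorems give no rate, and we shall see that their rank condition fails at every point of the B\'ezier simplex model once $n>\kappa$.

Kernel averages on a manifold were expanded by \citet{Coifman2006} and, near corners, by \citet{Brosse2026}. There the manifold and a smooth density on it are given, whereas we have to derive both from the simulator.
A positive limiting threshold under misspecification appears in the large-sample theory of \citet{Frazier2020}.
We know of no earlier bias rate for the B\'ezier simplex model.

\section{Convergence Properties of WABC without a Likelihood}
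We state the results here and prove them in the Appendix. The sample size $n$ is fixed throughout.

\subsection{Bias}\label{sec:bias}
A set is \emph{semialgebraic} if it is a finite Boolean combination of polynomial inequalities.
A \emph{Nash map} is a $C^\infty$ map with a semialgebraic graph. Polynomial maps and rational maps without poles are examples.

\begin{definition}[algebraic model]\label{def:model}
Let $\Theta$ be a Euclidean space, and let $\Xi$ be a finite product of Euclidean spaces and of spheres of positive dimension.
An \emph{algebraic model} draws $\theta\sim\pi$, draws $\xi_1,\dots,\xi_n$ independently from a density $w(\cdot|\theta)$ on $\Xi$, and returns $y_i=G(\theta,\xi_i)\in\R^M$.
We require that
\begin{enumerate}
\item $G$ is a Nash map and is not a function of $\theta$ alone;
\item the joint density $\phi=\pi(\theta)\prod_iw(\xi_i|\theta)$ on $Z=\Theta\times\Xi^n$ is positive and smooth, and it and all its derivatives decay faster than any power of $|z|$.
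\end{enumerate}
We denote by $F:Z\to\R^{nM}$ the map $(\theta,\xi_1,\dots,\xi_n)\mapsto y$, by $r$ the maximal rank of $dF$, by $\mu$ the law of $y$, and by $V=\overline{F(Z)}$ its support.
\end{definition}

The B\'ezier simplex model is algebraic.
Indeed, if $\xi$ is uniform on the unit sphere of $\C^M$, then the vector of squared moduli of its coordinates is uniform on $\Delta$, and we let $G(\theta,\xi)$ be the value of $b_\theta$ at this vector.
This classical representation removes the boundary and corners of $\Delta$.
The Gaussian and uniform toy models of \citet{Tanaka2021} are also algebraic; the second has a discontinuous likelihood.

We first need an exact posterior to compare WABC with.
Let $\Cp{k}$ be the class of $C^k$ functions on $\Theta$ whose derivatives of orders $0,\dots,k$ grow at most polynomially.
Let $\Ha^r$ be $r$-dimensional Hausdorff measure.

\begin{proposition}\label{pr:reg}
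For every algebraic model there are a relatively open set $V^\circ\subset V$ and an open set $U\supset V^\circ$ in $\R^{nM}$, depending only on $G$ and $n$, with the following properties.
\begin{enumerate}
\item[(i)] $V^\circ$ is a smooth $r$-dimensional manifold, $\mu(V^\circ)=1$, and $\mu$ has a smooth positive density $f$ on $V^\circ$ with respect to $\Ha^r$.
\item[(ii)] The conditional law of $\theta$ given $y$ has a unique version $\Pi_y$ that is weakly continuous on $V^\circ$. If $h\in\Cp{k}$, then $\bar h(y)=\int h\,d\Pi_y$ is of class $C^k$ on $V^\circ$.
\item[(iii)] Each $x\in U$ has a unique Euclidean nearest point $x^*$ in $V$, and $x^*\in V^\circ\subset F(Z)$. The Hessian $H_x$ of $y\mapsto\frac12|y-x|^2$ on $V^\circ$ at $x^*$ is positive definite, and $x\mapsto x^*$ is a submersion.
\end{enumerate}
\end{proposition}

Data generated by the model lie in $V^\circ$ almost surely.
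If we add $\sigma$ times any fixed random vector to them, they lie in $U$ with probability tending to one as $\sigma\to0$.
For $x\in U$ and $\delta\ge\delta_*$ we write
\[
 \delta_*=\|x-x^*\|_2,\qquad \eps=\sqrt{\delta^2-\delta_*^2}.
\]
For $x\in V^\circ$ we have $x^*=x$ and $\eps=\delta$.
In the B\'ezier simplex model, $\delta_*^2$ is the minimum of \eqref{eq:ols} and $x^*$ is the vector of fitted values.
We can now state the main theorem.

\begin{theorem}\label{th:bias}
Consider any algebraic model, an integer $k\ge0$ and $h\in\Cp{k}$.
\begin{enumerate}
\item[(a)] Let $p=2$ and $x\in U$. There are constants $C_{h,j}(x)$ such that, as $\delta\downarrow\delta_*$,
\begin{equation}\label{eq:main}
 \EW[h]=\bar h(x^*)+\sum_{j=1}^{\lfloor k/2\rfloor}C_{h,j}(x)\,\eps^{2j}+o(\eps^k).
\end{equation}
In particular, for $x\in V^\circ$ and $k\ge4$ the bias is $C_{h,1}(x)\delta^2+O(\delta^4)$.
\item[(b)] If $p=2$, $x\in V^\circ$ and $k\ge2$, then
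\[
 C_{h,1}(x)=\frac{n}{2(r+2)}\Big(\nabla^2\bar h+2\,\nabla\log f\cdot\nabla\bar h\Big)(x),
\]
where $\nabla$ and $\nabla^2$ are the gradient and the Laplace--Beltrami operator of $V^\circ$.
\item[(c)] If $1\le p\le\infty$, $x\in V^\circ$ and $k\ge2$, then $\EW[h]=\bar h(x)+C^{(p)}_h(x)\delta^2+o(\delta^2)$ for a constant $C^{(p)}_h(x)$.
If $r=nM$, an expansion of the form \eqref{eq:main} holds for every $p$.
\end{enumerate}
\end{theorem}

The smoothness that Theorem~\ref{th:old} asks of the likelihood is here asked of $h$.
The idea of the proof is that a small motion of the data along $V^\circ$ can be produced by a motion of $(\theta,\xi)$.
Integration by parts then moves each derivative in the data onto $h\phi$.
Semialgebraic geometry bounds the required velocity by a polynomial, which the decay of $\phi$ absorbs.

For completeness, we record the elementary counterpart in the setting of Theorem~\ref{th:old}. It needs no algebraic structure and allows ties.

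\begin{proposition}\label{pr:dom}
Consider an i.i.d.\ model with likelihood $L(y|\theta)$, and any $x\in\R^{nM}$.
Suppose that $hL\pi$ is integrable over the product of $\Theta$ with a neighborhood of $x$.
Suppose also that $f=\int L\pi\,d\theta$ and $f_h=\int hL\pi\,d\theta$ are $C^k$ near $x$, and that $f(x)>0$.
Then for every $1\le p\le\infty$, \eqref{eq:main} holds with $\eps=\delta$ and leading term $f_h(x)/f(x)$.
\end{proposition}

\subsection{Acceptance probability, exact posterior and sharpness}\label{sec:bezier}
The acceptance probability is governed by $r$, which may be much smaller than $nM$.

\begin{theorem}\label{th:accept}
Consider any algebraic model. For $p=2$ and $x\in U$, we have $\pacc=0$ if $\delta\le\delta_*$, and
\[
 \pacc=\frac{n!\,f(x^*)}{\sqrt{\det H_x}}\,|B^r_{\sqrt n\eps}|\,\big(1+O(\eps^2)\big)\qquad(\delta\downarrow\delta_*).
\]
For $1\le p\le\infty$ and $x\in V^\circ$, we have $\pacc\sim n!\,f(x)\,\Ha^r\{u\in T_xV^\circ:\|u\|_p\le1\}\,\delta^r$.
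In the B\'ezier simplex model,
\begin{equation}\label{eq:rank}
 r=n(M-1)+\min(n,\kappa).
\end{equation}
\end{theorem}

Thus the exponent $nM$ of Theorem~\ref{th:old} is valid for B\'ezier simplices exactly when $n\le\kappa$.
Beyond this sample size, the limit in \eqref{eq:main} is explicit.

\begin{theorem}\label{th:post}
Consider the B\'ezier simplex model with $n>\kappa$.
The following holds for $\mu$-almost every $x$, and also for Lebesgue-almost every $x\in U$.
Let $(b,t_1,\dots,t_n)$ be any global minimizer of \eqref{eq:ols}.
Then the global minimizers are exactly the tuples $(b\circ A,A^{-1}t_1,\dots,A^{-1}t_n)$ with $A\in\Aff$ and $t_1,\dots,t_n\in A(\Delta)$.
The posterior $\Pi_{x^*}$ is the law of $b\circ A$, where $A$ has distribution proportional to
\begin{equation}\label{eq:post}
 \pi(b\circ A)\;|\det A|^{DK-m-n}\;\mathbf 1\{t_1,\dots,t_n\in A(\Delta)\}\,dA .
\end{equation}
\end{theorem}

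Our last theorem shows that the smoothness of $h$ in Theorem~\ref{th:bias} is needed.

\begin{theorem}\label{th:sharp}
Consider the B\'ezier simplex model with any $n$ and $1\le p\le\infty$.
For $\mu$-almost every $x$ there is a polynomial $R_x(\theta)$ such that, for every $s>0$,
\[
 \int|R_x|^s\,d\Pi_x=0,\qquad \EW\big[|R_x|^s\big]\sim c_s\delta^s\quad(\delta\downarrow0),\qquad 0<c_s<\infty .
\]
Moreover, the WABC posterior and $\Pi_x$ are mutually singular for every $\delta>0$.
\end{theorem}

The case $s=2$ shows that a polynomial attains the order $\delta^2$.
Since $|R_x|^s\in\Cp{k}$ for all $s>k$, the remainder $o(\delta^k)$ in \eqref{eq:main} cannot be replaced by $O(\delta^{k+\eta})$ for any $\eta>0$.
By mutual singularity, some indicator function has bias $1$ for all $\delta$.
Hence the conclusion of Theorem~\ref{th:old} for arbitrary $h$ is false in the B\'ezier simplex model.

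\section{Examples and Discussion}\label{sec:examples}
We now examine the hypotheses of Theorem~\ref{th:bias} and its meaning for B\'ezier simplex fitting. We take $p=2$.

\subsection{Examples}
\paragraph{Exceptional data.}
Take the uniform toy model $y=\theta t$, with $\theta\sim N(0,1)$, $t$ uniform on $[0,1]$ and $n=1$.
At $x=0$, a parameter $\theta$ is accepted with probability $a(\theta)=\min(1,\delta/|\theta|)$.
With $c=\E|\theta|$, we have $\E[\theta^2a]\sim c\delta$ and $\E[a]\sim c\delta\log(1/\delta)$.
So $\EW[\theta^2]\sim1/\log(1/\delta)$, and a null set of data has to be excluded.

\paragraph{Simulators that are not Nash.}
Let $n=1$ and $y=g(\theta+\xi)$ with independent standard normal $\theta$ and $\xi$.
Let $g$ vanish on $(-\infty,0]$ and increase strictly on $[0,\infty)$.
The observation $x=0$ has probability $1/2$.
The function $a\mapsto\E[\theta\mid\theta+\xi\le a]$ has a positive derivative, so the bias of $h=\theta$ has exact order $g^{-1}(\delta)$.
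For the semialgebraic $C^k$ function $g(s)=\max(s,0)^{k+1}$, this is $\delta^{1/(k+1)}$.
For the $C^\infty$ function with $g(s)=e^{-1/s}$ for $s>0$, it is $1/\log(1/\delta)$.

\paragraph{Data outside $U$.}
Consider B\'ezier curves with $M=D=2$ and $n=4$.
Let $O$ be a small open ball around $y^0=((-1,0),(0,0),(1,0),(0,1))$.
Four distinct points of a parabola are in strictly convex position.
Conversely, it is classical that a strictly convex quadrilateral without parallel sides is inscribed in a parabola.
Hence $F(Z)\cap O$ is the open set of strictly convex configurations in $O$, and $y^0\in V$.

Let $x$ be close to $y^0$, with $x_2$ interior to the triangle $x_1x_3x_4$. Such $x$ form an open set disjoint from $V$.
The nearest points of $V$ lie in $O$ and are not interior to $V$, so they are not in $F(Z)$.
Thus the infimum $\delta_*^2$ of \eqref{eq:ols} is not attained.
It follows that each compact subset of $\Theta$ has WABC probability zero for $\delta$ close enough to $\delta_*$.
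The WABC posterior escapes to infinity, so no expansion can hold for arbitrary noisy data.

\subsection{Discussion}
\paragraph{Computation time.}
Table~\ref{tab:r} evaluates \eqref{eq:rank} for the model sizes used by \citet{Tanaka2021}.
Each of the first $\kappa$ data points adds $M$ to the acceptance exponent, and each later point adds $M-1$.

\begin{table}[ht]
\centering
\caption{Acceptance exponents for $D=3$ and $n=100$.}\label{tab:r}
\begin{tabular}{rrrrr}
\toprule
$M$&$K$&$\kappa$&$r$&$nM$\\
\midrule
2&4&6&106&200\\
3&10&24&224&300\\
5&35&155&500&500\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Approximation accuracy.}
\citet{Tanaka2021} observed that the all-at-once fit spreads beyond the data while the WABC fit does not.
Theorem~\ref{th:post} exhibits this difference in the small-threshold limit.
Least squares and WABC select the same hypersurface $b(\R^m)$, and differ only in the piece $b(A(\Delta))$ that they retain.
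The loss \eqref{eq:ols} is unchanged when $A(\Delta)$ is enlarged.
In contrast, for $n>DK-m$, formula \eqref{eq:post} weights $A(\Delta)$ by a negative power of its volume. For $M=D=3$ and $n=100$ the power is $-72$.

\section{Conclusion}
We have proved the $\delta^2$ law of WABC, with all higher-order terms, for a class of singular models that contains the B\'ezier simplex model.
For that model we have also determined the acceptance exponent and, when $n>\kappa$, the limiting posterior.
Our results concern a fixed prior and a fixed $n$, and do not analyze the iterated prior updates of \citet{Tanaka2021}.
It remains open how the constants and the size of $U$ depend on $n$, and whether higher-order terms exist when $p\ne2$ and $r<nM$.

\appendix
\section{Proof}

\subsection{Definitions and standard facts}
The space $Z$ is a connected, closed algebraic submanifold of some $\R^N$, without boundary.
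We use its Riemannian volume $dz$, gradient and divergence.
Derivatives on $Z$ are taken along the orthogonal projections of the $N$ coordinate vector fields onto $TZ$. These fields have polynomial coefficients.

Let $J(z)$ be the product of the $r$ largest singular values of $dF(z)$.
Then $J^2$ is the sum of the principal $r\times r$ minors of the Gram matrix of the gradients of the components of $F$.
So $J^2$ is a Nash function, and it is not identically zero.

We use four standard facts. For (S1)--(S3), see \citet[Chapters 2, 8 and 9]{BCR}. For (S4), a consequence of Crofton's formula, see \citet[Chapter 5]{Yomdin2004}.
\begin{enumerate}
\item[(S1)] Closures and semialgebraic images of semialgebraic sets are semialgebraic. A nonempty semialgebraic set $S$ is a finite disjoint union of Nash submanifolds, and $\dim(\bar S\setminus S)<\dim S$. If all nonempty fibers of a semialgebraic map $g$ on $S$ have dimension at most (at least) $j$, then $\dim S$ is at most (at least) $j+\dim g(S)$.
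\item[(S2)] Nash maps are real analytic and have Nash derivatives. If a Nash map has rank at most $j$ at every point of a semialgebraic set $S$, then the image of $S$ has dimension at most $j$.
\item[(S3)] A continuous semialgebraic function on a closed semialgebraic subset of $\R^N$ is bounded in absolute value by a polynomial.
\item[(S4)] For a semialgebraic family of sets $S_y\subset\R^N$ of dimension at most $j$, there is $C$ with $\Ha^j(S_y\cap\{|z|\le\rho\})\le C\rho^j$ for all $y$ and $\rho>0$.
\end{enumerate}

For the B\'ezier simplex model we also use the polynomial map
\[
 \Phi:\Theta\times(\R^m)^n\to\R^{nM},\qquad \Phi(b,t_1,\dots,t_n)=(b(t_1),\dots,b(t_n)).
\]
We call $b$ \emph{nondegenerate} if its Jacobian matrix $db$ has rank $m$ somewhere, and hence almost everywhere.

\subsection{Lemmas}
The first two lemmas establish Proposition~\ref{pr:reg}.

\begin{lemma}\label{lem:V}
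There is a semialgebraic smooth $r$-manifold $V^\circ$, open in $V$, with the following properties.
The set $F^{-1}(V^\circ)$ has full measure in $Z$, the map $F:F^{-1}(V^\circ)\to V^\circ$ is a surjective submersion, and each $y\in V^\circ$ has distinct entries $y_1,\dots,y_n$.
There is also an open set $U\supset V^\circ$ satisfying Proposition~\ref{pr:reg}(iii).
\end{lemma}

\begin{proof}
By (S1), (S2) and the constant rank theorem, $\dim V=r$.
Partition $V$ into finitely many Nash submanifolds $V_j$.
Let $Y$ be the closure of the union of the following sets: the $V_j$ of dimension less than $r$, all $\bar V_j\setminus V_j$, the set $V\setminus F(Z)$, and $F(\{J=0\})$.
By (S1) and (S2), $\dim Y<r$.
Let $V^\circ$ consist of the points of $V\setminus Y$ with distinct entries.
Near each of these points, $V$ coincides with a single $r$-dimensional $V_j$.
The fiber of $F$ over such a point is nonempty, and $J>0$ on it. So $F$ is a surjective submersion over $V^\circ$.

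The sets $\{J=0\}$ and $\{z:y_i=y_j\}$, $i\ne j$, are zero sets of nonzero analytic maps on the connected manifold $Z$. Hence they are null.
The image of a nonempty open subset of $\{J>0\}$ contains an $r$-manifold.
So the semialgebraic set $F^{-1}(Y)$ has empty interior and is also null.

Fix $y^0\in V^\circ$, and write $V$ near $y^0$ as a graph $y(u)$ over its tangent space, with $y(0)=y^0$.
The Hessian in $u$ of $\frac12|y(u)-x|^2$ is the identity at $(u,x)=(0,y^0)$.
It is therefore positive definite for $u$ in a small ball and $x$ near $y^0$.
Every point of $V$ nearest to $x$ is within $2|x-y^0|$ of $y^0$, so by strict convexity it is unique for $x$ near $y^0$.
It is smooth in $x$ by the implicit function theorem.
Since $x\mapsto x^*$ is the identity on $V^\circ$, it is a submersion near $y^0$.
Let $U$ be the union of these neighborhoods.
\end{proof}

For an open semialgebraic set $O\subset V^\circ$, let $\mathcal R^k(O)$ be the class of $C^k$ functions on $F^{-1}(O)$ whose derivatives of orders $0,\dots,k$ decay faster than any power of $|z|$ on $F^{-1}(B)$, for each compact $B\subset O$.
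With $e=\dim Z-r$, put
\[
 I\psi(y)=\int_{F^{-1}(y)}\frac{\psi}{J}\,d\Ha^e .
\]
The co-area formula says that $I\psi$ is the $\Ha^r$-density of the image of $\psi\,dz$ under $F$.
The next lemma is a variant, with finite smoothness, of integration of Schwartz functions along the fibers of Nash maps \citep[cf.][]{Aizenbud2010}.
The integration by parts is the one familiar from Malliavin calculus.

\begin{lemma}\label{lem:fiber}
If $\psi\in\mathcal R^k(O)$, then $I\psi$ converges absolutely at every point of $O$, and $I\psi\in C^k(O)$.
\end{lemma}

\begin{proof}
Every compact subset of $O$ lies in a compact semialgebraic $B\subset O$, and $F^{-1}(B)$ is closed in $\R^N$.
By (S3), $1/J$ is polynomially bounded on $F^{-1}(B)$.
The same holds for every Nash function on $F^{-1}(O)$ and for its derivatives.
Thus multiplication by Nash functions preserves $\mathcal R^k(O)$.

Let $k=0$. Apply (S4) to the fibers of $F$ and sum over dyadic shells.
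This shows that $I|\psi|$ is bounded on $B$, and that the contribution of $\{|z|>\rho\}$ tends to zero uniformly on $B$ as $\rho\to\infty$.
So $I\psi$ is locally a uniform limit of functions $I\psi'$, with $\psi'$ continuous and compactly supported in $F^{-1}(O)$.
Each $I\psi'$ is continuous, by a finite partition of unity and the local normal form of a submersion. Hence $I\psi$ is continuous.

Let $k\ge1$, and assume the lemma for $k-1$.
The claim is local, so we may suppose that $r$ of the ambient coordinates form a chart $\eta=(\eta_1,\dots,\eta_r)$ on $O$.
Write $d\Ha^r=\gamma\,d\eta$, with $\gamma$ smooth and positive. On $F^{-1}(O)$ define
\[
 \Gamma_{ij}=\nabla(\eta_i\circ F)\cdot\nabla(\eta_j\circ F),\qquad
 X_i=\sum_j(\Gamma^{-1})_{ij}\nabla(\eta_j\circ F).
\]
The matrix $\Gamma$ is invertible because $F$ is a submersion.
So $X_i$ is a Nash vector field with $X_i(\eta_j\circ F)=\delta_{ij}$, and $\psi_i=\dv(\psi X_i)$ belongs to $\mathcal R^{k-1}(O)$.

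Let $\zeta\in C_c^\infty(O)$. Extended by zero, $(\zeta\circ F)\psi X_i$ is a $C^1$ vector field on $Z$ that decays rapidly together with its derivatives.
Its divergence therefore integrates to zero. By the co-area formula,
\[
 \int(\partial_i\zeta)\,\gamma I\psi\,d\eta=\int X_i(\zeta\circ F)\,\psi\,dz
 =-\int(\zeta\circ F)\,\psi_i\,dz=-\int\zeta\,\gamma I\psi_i\,d\eta .
\]
The continuous function $\gamma I\psi$ thus has weak partial derivatives $\gamma I\psi_i$, which are $C^{k-1}$ by induction. Hence $I\psi$ is $C^k$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:reg}]
Take $V^\circ$ and $U$ from Lemma~\ref{lem:V}, and put $f=I\phi$.
This function is smooth by Lemma~\ref{lem:fiber}. It is positive because $\phi>0$ and the fibers are nonempty $e$-manifolds.
Let $\Pi_y$ be the law of $\theta$ under the probability measure $\phi\,d\Ha^e/(Jf(y))$ on $F^{-1}(y)$.
By the co-area formula, this is a version of the conditional law.
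If $h\in\Cp{k}$, then $h\phi\in\mathcal R^k(V^\circ)$, so $\bar h=I(h\phi)/f$ is $C^k$.
The case $k=0$ gives weak continuity, and $f>0$ gives uniqueness.
\end{proof}

The next three lemmas concern small balls. The first adapts Lemma~1 of \citet{Tanaka2021}.

\begin{lemma}\label{lem:perm}
Suppose that $p=2$ and $x\in U$, or that $1\le p\le\infty$ and $x\in V^\circ$.
Put $N_\delta=\{y\in V:\|y-x\|_p\le\delta\}$.
Every neighborhood of $x^*$ contains $N_\delta$ when $\delta-\delta_*>0$ is small enough. For small $\delta-\delta_*>0$,
\[
 \pacc=n!\int_{N_\delta}f\,d\Ha^r,\qquad
 \EW[h]=\frac{\int_{N_\delta}\bar hf\,d\Ha^r}{\int_{N_\delta}f\,d\Ha^r}.
\]
\end{lemma}

\begin{proof}
The compact sets $N_\delta$ decrease to $\{x^*\}$, which gives the first claim.
The set $V$ and the law of $(\theta,y)$ are invariant under permutations of the $y_i$.
The accepted part of $V$ is the union of the $n!$ permuted copies of $N_\delta$.
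Since $x^*$ has distinct entries, these copies are eventually disjoint. They contribute equally by invariance.
\end{proof}

\begin{lemma}\label{lem:flat}
Let $B$ be the unit ball of a norm on $\R^r$, and let $g$ be $C^k$ near $0$. Then
\[
 \int_{\eps B}g(u)\,du=\eps^r|B|\Big(g(0)+\sum_{j=1}^{\lfloor k/2\rfloor}c_j\eps^{2j}+o(\eps^k)\Big)
\]
for some constants $c_j$.
\end{lemma}

\begin{proof}
Integrate Taylor's formula with remainder $o(|u|^k)$. The terms of odd degree vanish because $B=-B$.
\end{proof}

\begin{lemma}\label{lem:curved}
Let $x\in V^\circ$, $1\le p\le\infty$, $T=T_xV^\circ$ and $B_T=\{u\in T:\|u\|_p\le1\}$.
As $\delta\to0$, we have $\Ha^r(N_\delta)\sim\Ha^r(B_T)\delta^r$.
If $y$ is uniform on $N_\delta$, then $(y-x)/\delta$ converges in law to the uniform distribution on $B_T$.
If $g$ is $C^2$ on $V^\circ$ and $g(x)=0$, then
\[
 \int_{N_\delta}g\,d\Ha^r=c\,\delta^{r+2}+o(\delta^{r+2})
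\]
for a constant $c$. For $p=2$, $c=\Ha^r(B_T)\,n\,\nabla^2g(x)/(2(r+2))$.
\end{lemma}

\begin{proof}
Write $\|\cdot\|=\|\cdot\|_p$.
Near $x$, the set $V$ is a graph $y=x+u+\chi(u)$ over $T$.
Here $\chi$ is smooth with values in $T^\perp$, and $\chi(u)=Q(u)+O(|u|^3)$ with $Q$ quadratic.
The area element is $(1+O(|u|^2))\,du$.

For a Euclidean unit vector $\omega\in T$, put $\nu_\omega(\rho)=\|\omega+\chi(\rho\omega)/\rho\|$ and $\nu_\omega(0)=\|\omega\|$.
For small $\rho\ge0$, these functions are Lipschitz and bounded away from zero, uniformly in $\omega$.
So $\rho\nu_\omega(\rho)$ is strictly increasing on a fixed interval $[0,\rho_0]$.
In polar coordinates, $N_\delta$ is therefore $\{\rho\le\rho_\delta(\omega)\}$, where $\rho_\delta\nu_\omega(\rho_\delta)=\delta$.
It follows that, uniformly in $\omega$,
\begin{equation}\label{eq:radius}
 \rho_\delta-\frac{\delta}{\|\omega\|}=-\frac{\rho_\delta\,(\nu_\omega(\rho_\delta)-\nu_\omega(0))}{\|\omega\|}=O(\delta^2).
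\end{equation}
This proves the first two claims.

A norm is convex, so it has a one-sided derivative $a(\omega)$ at $\omega$ in the direction $Q(\omega)$.
Thus $\nu_\omega(\rho)=\|\omega\|+a(\omega)\rho+o(\rho)$.
After division by $\delta^2$, \eqref{eq:radius} converges pointwise and boundedly to $-a(\omega)/\|\omega\|^3$.
Since $g(x)=0$, the product of $g$ and the area element is $\ell(u)+q(u)+o(|u|^2)$, where $\ell$ and $q$ are the linear and quadratic Taylor terms of $g(x+u+\chi(u))$. Hence
\[
 \int_{N_\delta}g\,d\Ha^r=\int\Big(\frac{\ell(\omega)\rho_\delta^{r+1}}{r+1}+\frac{q(\omega)\rho_\delta^{r+2}}{r+2}\Big)d\omega+o(\delta^{r+2}).
\]
The term of order $\delta^{r+1}$ vanishes because $\ell(\omega)\|\omega\|^{-r-1}$ is odd. Dominated convergence gives the claim, with
\[
 c=\int\Big(\frac{q(\omega)}{(r+2)\|\omega\|^{r+2}}-\frac{\ell(\omega)a(\omega)}{\|\omega\|^{r+3}}\Big)d\omega .
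\]
For $p=2$ we have $\|\omega\|=n^{-1/2}$, and $a=0$ because $Q(\omega)\perp\omega$.
The metric in graph coordinates is $I+O(|u|^2)$, so the mean of $q$ over the sphere is $\nabla^2g(x)/(2r)$.
Comparing with $\Ha^r(B_T)=r^{-1}\int\|\omega\|^{-r}d\omega$ gives the stated value.
\end{proof}

The remaining lemmas concern the B\'ezier simplex model.
For plane curves, $\kappa=2D$ is the familiar count in geometric interpolation \citep{Hollig1995}, and uniqueness of control points was studied by \citet{Berry1997}.
We need versions in every dimension. We write $s=(s_1,\dots,s_m)$ for the variable in $\R^m$ or $\C^m$.

\begin{lemma}\label{lem:rank}
The maximal rank of $d\Phi$ is $nm+\min(n,\kappa)$.
\end{lemma}

\begin{proof}
The maximal rank is attained on a dense open set, so we may restrict attention to nondegenerate $b$ and generic $t_1,\dots,t_n$.
The differential sends $(v,\tau_1,\dots,\tau_n)$ to $(v(t_i)+db(t_i)\tau_i)_i$.
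The $\tau_i$ contribute rank $nm$.
Modulo their image, the differential is $v\mapsto(\det(db,v)(t_i))_i$, where $(db,v)$ is the $M\times M$ matrix with last column $v$.

Let $\mathcal L_b=\{\det(db,v):v\in\Theta\}$, a vector space of polynomials.
Evaluation at $n$ generic points has rank $\min(n,\dim\mathcal L_b)$ on $\mathcal L_b$, because a nonzero kernel is reduced by one more generic point.
It remains to show that the maximum of $\dim\mathcal L_b$ is $\kappa$.

For each affine map $a:\R^m\to\R^m$, the map $v=db\cdot a$ belongs to $\Theta$ and satisfies $\det(db,v)=0$.
Since $a\mapsto db\cdot a$ is injective, $\dim\mathcal L_b\le MK-mM=\kappa$.

For equality take $b(s)=(s_1^D,\dots,s_m^D,s_1+\dots+s_m)$. Then $\det(db,v)=0$ means
\[
 v_M=\sum_{j=1}^m\frac{v_j}{Ds_j^{D-1}} .
\]
Only the $j$th summand can have a pole along $s_j=0$, so $s_j^{D-1}$ divides $v_j$.
Thus $v_j=Ds_j^{D-1}a_j$ with $\deg a_j\le1$, and $v=db\cdot a$. Hence $\dim\mathcal L_b=\kappa$.
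\end{proof}

\begin{lemma}\label{lem:rigid}
Almost every $b\in\Theta$ is nondegenerate and has the following properties.
\begin{enumerate}
\item[(i)] Its homogeneous part $b^{(D)}$ of degree $D$ has no zero in $\C^m\setminus\{0\}$.
\item[(ii)] For all $s\in\C^m$ outside a proper algebraic subset, $s$ is the only complex preimage of $b(s)$.
\item[(iii)] If $b'\in\Theta$ and $b'\notin b\circ\Aff$, then $E_{b'}=\{s\in\R^m:b(s)\in b'(\R^m)\}$ has dimension at most $m-1$.
\end{enumerate}
\end{lemma}

\begin{proof}
The resultant of the first $m$ components of $b^{(D)}$ is a polynomial in $b$. It is nonzero for the example in Lemma~\ref{lem:rank}, which gives (i).
The same example shows that almost every $b$ is nondegenerate.

For $s\ne s'$, the equation $b(s)=b(s')$ imposes $M$ independent linear conditions on $b$.
So the complex triples $(b,s,s')$ with $s\ne s'$ and $b(s)=b(s')$ form a set of dimension $MK+2m-M=MK+m-1$.
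Its projection to the pairs $(b,s)$ lies in the zero set of a nonzero polynomial.
For almost every real $b$, this polynomial does not vanish identically in $s$. This gives (ii).

We deduce (iii) from (i) and (ii).
Let $\C[b]\subset\C[s]$ be the algebra generated by the components of $b$.
By (i) and the Nullstellensatz, the ideal generated by the components of $b^{(D)}$ contains all monomials of large degree.
Induction on the degree then shows that $\C[s]$ is a finite module over $\C[b]$. So each $s_j$ is integral over $\C[b]$.
By (ii), $b$ is birational onto its image, that is, $\C(b)=\C(s)$.

Suppose that $\dim E_{b'}=m$, so that $E_{b'}$ is Zariski dense in $\C^m$.
Then the Zariski closure of $b(\C^m)$ lies in that of $b'(\C^m)$.
Both are irreducible, the first has dimension $m$, and the second has dimension at most $m$. So they are equal.
Therefore $b_j\mapsto b'_j$ defines an isomorphism $\C[b]\to\C[b']$, which extends to a field embedding $\iota:\C(s)=\C(b)\to\C(s)$.
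Each $A_j=\iota(s_j)$ is integral over $\C[b']\subset\C[s]$, and is hence a polynomial. Applying $\iota$ to $b$ gives $b'=b\circ A$.

The $A_j$ are algebraically independent, so $A$ has some degree $l\ge1$. Let $A^{(l)}$ be its top homogeneous part.
The part of $b\circ A$ of degree $Dl$ is $b^{(D)}\circ A^{(l)}$, which is nonzero by (i).
So $l=1$, and $A$ is an invertible affine map.
Finally, $b$ and $b'$ are real, so $b(A(s))=b(\overline{A(s)})$ for real $s$. By (ii), $A$ is real.
Thus $b'\in b\circ\Aff$.
\end{proof}

For $w=(b,t_1,\dots,t_n)$ and $A\in\Aff$, put $wA=(b\circ A,A^{-1}t_1,\dots,A^{-1}t_n)$.
This is a right action, and $\Phi(wA)=\Phi(w)$.

\begin{lemma}\label{lem:ident}
Let $n>\kappa$. For almost every $w\in\Theta\times\Delta^n$, every $w'\in\Theta\times\Delta^n$ with $\Phi(w')=\Phi(w)$ has the form $wA$.
\end{lemma}

\begin{proof}
Fix $b$ as in Lemma~\ref{lem:rigid}, and consider the semialgebraic set
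\[
 S=\{(b',t_1,\dots,t_n): b'\text{ nondegenerate},\ b'\notin b\circ\Aff,\ t_1,\dots,t_n\in E_{b'}\}.
\]
By Lemma~\ref{lem:rigid}(iii) and (S1), $\dim S\le MK+n(m-1)$.
Each nonempty fiber of the projection of $S$ to $(t_1,\dots,t_n)$ contains an orbit $b'\circ\Aff$.
This orbit has dimension $mM$, because $a\mapsto db'\cdot a$ is injective.
So the projection has dimension at most $\kappa+n(m-1)<nm$, and is null.

Hence, for almost every $w$, the tuple $(t_1,\dots,t_n)$ lies outside this projection, each $t_i$ is the only preimage of $b(t_i)$, and $\Phi(w)\in V^\circ$.
Since $n>\kappa\ge M$, we may also assume that the $t_i$ affinely span $\R^m$.
Let $w'=(b',t_1',\dots,t_n')$ satisfy $\Phi(w')=\Phi(w)$.
If $b'$ is nondegenerate, then $b'=b\circ A$ for some $A\in\Aff$. Now $b(At_i')=b(t_i)$ gives $t_i'=A^{-1}t_i$, so $w'=wA$.

It remains to exclude a degenerate $b'$.
If $D=1$, its image lies in an affine space of dimension less than $m$, while the $b(t_i)$ span one of dimension $m$.
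Let $D\ge2$. The map $F$ factors through $\Phi$ by the map from the spheres onto $\Delta^n$, which is a submersion over the interior of $\Delta^n$.
So $r=nm+\kappa$ by Lemma~\ref{lem:rank}.
Since $\Phi(w')\in V^\circ$, the rank of $d\Phi(w')$ is at least $r$.
For degenerate $b'$ this rank is at most $MK+n(m-1)$, which forces $n\le mM$.
But $K\ge M(M+1)/2\ge2m$, so $n>\kappa\ge mM$, a contradiction.
\end{proof}

\subsection{Theorems}

\begin{proof}[Proof of Theorem~\ref{th:bias}]
(a) Since $H_x$ is positive definite, the Morse lemma gives a smooth chart $u\mapsto y(u)$ of $V^\circ$ with $y(0)=x^*$ and
\[
 |y(u)-x|^2=|x^*-x|^2+|u|^2 .
\]
In this chart $d\Ha^r=\gamma(u)\,du$, with $\gamma$ smooth and $\gamma(0)=(\det H_x)^{-1/2}$.
For small $\eps$, the set $N_\delta$ is exactly $\{|u|\le\sqrt n\,\eps\}$. By Lemma~\ref{lem:perm},
\begin{equation}\label{eq:morse}
 \EW[h]=\frac{\int_{|u|\le\sqrt n\eps}(\bar hf)(y(u))\,\gamma(u)\,du}{\int_{|u|\le\sqrt n\eps}f(y(u))\,\gamma(u)\,du}.
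\end{equation}
By Proposition~\ref{pr:reg}, the upper integrand is $C^k$, and the lower one is smooth and positive.
By Lemma~\ref{lem:flat}, each integral is $\eps^r$ times an even polynomial in $\eps$, up to $o(\eps^{r+k})$.
Dividing gives \eqref{eq:main}.

(b), (c) Put $g=(\bar h-\bar h(x))f$, which is $C^2$ and vanishes at $x$. By Lemmas~\ref{lem:perm} and~\ref{lem:curved},
\[
 \EW[h]-\bar h(x)=\frac{\int_{N_\delta}g\,d\Ha^r}{\int_{N_\delta}f\,d\Ha^r}
 =\frac{c}{f(x)\Ha^r(B_T)}\,\delta^2+o(\delta^2).
\]
This is the first claim of (c).
For $p=2$, insert the value of $c$ and the identity $\nabla^2g=f\nabla^2\bar h+2\nabla f\cdot\nabla\bar h$ at $x$ to obtain (b).
If $r=nM$, then $V^\circ$ is open in $\R^{nM}$ and $N_\delta$ is a full $\|\cdot\|_p$-ball for small $\delta$. Lemma~\ref{lem:flat} then applies directly.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:dom}]
For small $\delta$, the acceptance region is the disjoint union of the $\|\cdot\|_p$-balls of radius $\delta$ around the distinct points among the $x_\sigma$.
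The functions $f$ and $f_h$ are permutation invariant.
So, by Fubini's theorem, $\EW[h]$ is the ratio of the integrals of $f_h$ and $f$ over the ball around $x$. Apply Lemma~\ref{lem:flat}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:accept}]
For $\delta\le\delta_*$ the accepted part of $V$ is finite or empty, so it is $\mu$-null.
For small $\delta-\delta_*>0$, $\pacc$ is $n!$ times the denominator of \eqref{eq:morse}, and Lemma~\ref{lem:flat} gives the first formula.
The second follows from Lemmas~\ref{lem:perm} and~\ref{lem:curved}.
In the B\'ezier simplex model, $F$ is the composition of $\Phi$ with a map that is a submersion over the interior of $\Theta\times\Delta^n$.
Since $d\Phi$ attains its maximal rank on a dense set, $dF$ and $d\Phi$ have the same maximal rank. Lemma~\ref{lem:rank} gives \eqref{eq:rank}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:post}]
The minimizers of \eqref{eq:ols} are the points of $\Phi^{-1}(x^*)$ in $\Theta\times\Delta^n$.
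On $V^\circ$ the measures $\mu$ and $\Ha^r$ have the same null sets, and the submersion $x\mapsto x^*$ pulls these back to Lebesgue-null sets.
It therefore suffices to treat $\mu$-almost every $x=x^*$.
Lemma~\ref{lem:ident} describes the minimizers.
We compute the posterior by the standard device of averaging over orbits.

Let $\varphi(w)\propto\pi(b)\prod_i\mathbf 1_\Delta(t_i)$ be the Lebesgue density of $w=(b,t_1,\dots,t_n)$, and put $\alpha=DK-n$.
We need three Jacobians.
In barycentric coordinates, $A$ is an $M\times M$ matrix with determinant $\det A$; call its eigenvalues $\lambda_1,\dots,\lambda_M$.
Composition with $A$ acts on scalar forms of degree $D$ with eigenvalues $\lambda_1^{d_1}\cdots\lambda_M^{d_M}$, whose product is $(\det A)^{DK/M}$.
Since $b$ has $M$ components, $w\mapsto wA$ has Jacobian $|\det A|^{\alpha}$.
On $\Aff$, the map $A\mapsto BA$ has Jacobian $|\det B|^{m+1}$, and $A\mapsto A^{-1}$ has Jacobian $|\det A|^{-2m-1}$.

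For measurable $g\ge0$ define
\[
 \mathcal Sg(w)=\int_{\Aff}g(wA)\,|\det A|^{\alpha-m}\,dA .
\]
The second Jacobian gives
\begin{equation}\label{eq:equiv}
 \mathcal Sg(wB)=|\det B|^{-\alpha-1}\,\mathcal Sg(w).
\end{equation}

We claim that $0<\mathcal S\varphi(w)<\infty$ almost surely.
It is positive when all $t_i$ are interior to $\Delta$, since then every $A$ near the identity contributes.
When the $t_i$ affinely span $\R^m$, the constraint $t_1,\dots,t_n\in A(\Delta)$ bounds $|\det A|$ from below.
By Lemma~\ref{lem:rigid}(i), $|b(s)|\ge c|s|^D-C$ with $c>0$.
The values of $b\circ A$ at the vertices of $\Delta$ are among its control points, so $\pi(b\circ A)$ decays faster than any power of $|A|$. This proves the claim.

By \eqref{eq:equiv}, the set $\{0<\mathcal S\varphi<\infty\}$ is a union of orbits, and we integrate over it below.
For bounded measurable $g\ge0$, put $\Lambda g=\mathcal S(g\varphi)/\mathcal S\varphi$.
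Then $\Lambda g(w)$ is the mean of $g(wA)$ under \eqref{eq:post}, and $\Lambda g$ is constant on orbits.
Let $\beta\ge0$ be a bounded measurable function of $\Phi(w)$, so that $\beta(wA)=\beta(w)$.
Substituting $w'=wA$ and using \eqref{eq:equiv}, we obtain
\begin{align*}
 \int\beta\,\Lambda g\,\varphi\,dw
 &=\iint\frac{\beta(w)\varphi(w)\,(g\varphi)(wA)}{\mathcal S\varphi(w)}\,|\det A|^{\alpha-m}\,dw\,dA\\
 &=\int\frac{(\beta g\varphi)(w')}{\mathcal S\varphi(w')}\int\varphi(w'A^{-1})\,|\det A|^{-m-\alpha-1}\,dA\,dw'.
\end{align*}
The substitution $A\mapsto A^{-1}$ turns the inner integral into $\mathcal S\varphi(w')$.
So the right side equals $\int\beta g\varphi\,dw$, and $\E[g\mid y]=\E[\Lambda g\mid y]$ almost surely.
By Lemma~\ref{lem:ident}, for $\mu$-almost every $y$ the fiber over $y$ in $\Theta\times\Delta^n$ lies in one orbit, and $\Lambda g$ is constant there.
Hence $\E[g\mid y]=\Lambda g(w)$ for every $w$ in that fiber.
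Letting $g$ run through a countable measure-determining family completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:sharp}]
The $MK+M$ components of $(\theta,b_\theta(s))$ are polynomials in $MK+M-1$ variables, so they are algebraically dependent.
Choose a nonzero polynomial $R(\theta,v)$, $v\in\R^M$, of least degree in $v$ such that $R(\theta,b_\theta(\cdot))=0$ for all $\theta$.
It must involve $v$.
So some $\partial R/\partial v_j$ is a nonzero polynomial of smaller degree in $v$, and it does not satisfy the same identity.
Consequently $\nabla_vR(\theta,y_1)\ne0$ almost surely.
Thus, for $\mu$-almost every $x\in V^\circ$, we have $\nabla_vR(\theta,x_1)\ne0$ for $\Pi_x$-almost every $\theta$.
Fix such an $x$, and put $R_x=R(\cdot,x_1)$.
The measure $\Pi_x$ is carried by the zero set of $R_x$.

By Lemma~\ref{lem:perm}, for small $\delta$ a WABC draw is obtained by drawing $y$ from $\mu$ conditioned on $N_\delta$, and then $\theta$ from $\Pi_y$.
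By Lemma~\ref{lem:curved} and the continuity of $f$ and $\Pi_y$, the pair $(\theta,(y-x)/\delta)$ converges in law to $(\theta,u)$, where $\theta\sim\Pi_x$ and $u$ is independent and uniform on $B_T$.
All moments of $\theta$ stay bounded, by Proposition~\ref{pr:reg}(ii).
Since $R(\theta,y_1)=0$, we have
\[
 \frac{R_x(\theta)}{\delta}=-\nabla_vR(\theta,x_1)\cdot\frac{y_1-x_1}{\delta}+O\big(\delta(1+|\theta|)^{\deg R}\big).
\]
For each exponent $s>0$, uniform integrability now gives
\[
 \delta^{-s}\,\EW\big[|R_x|^s\big]\longrightarrow c_s=\E\,|\nabla_vR(\theta,x_1)\cdot u_1|^s<\infty .
\]
Translating all control points by a vector translates every $y_i$ by that vector.
So $T_xV^\circ$ contains $(v,\dots,v)$ for every $v\in\R^M$, and $u_1$ has a density on $\R^M$. Therefore $c_s>0$.

In particular, $R_x$ is not the zero polynomial, and its zero set is Lebesgue null.
This set carries $\Pi_x$, whereas the WABC posterior is absolutely continuous with respect to the prior for every $\delta>0$.
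The two measures are thus mutually singular.
\end{proof}

\end{document}
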